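\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Er}{\mathbf{Er}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bdry}{\operatorname{bdry}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cco}{\overline{\operatorname{co}}}

\title{Limits of the Boundary Condition for Stability of Convex Error Bounds in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

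\begin{abstract}
Let $f$ be a proper lower semicontinuous convex function that vanishes on the boundary of $S_f=\{f\le0\}$, and consider perturbations of $f$ that preserve convexity and have a small Lipschitz constant. Wei, Th\'era and Yao proved that, if the least directional derivative of $f$ is bounded away from zero on this boundary, then the global error bound is stable under the perturbations that keep all of $S_f$ feasible. They asked whether this boundary condition characterizes some type of stability. In finite dimensions we show that it does: only a closed convex subset of the interior of $S_f$ has to stay feasible. In every infinite-dimensional Banach space we construct a function that satisfies the condition, but for which the loss of any feasible point brings the error bound modulus down to at most the Lipschitz constant of the perturbation. We then consider all types of stability that require a uniform modulus under side conditions restricting the perturbation and bounding the change of the solution set. In infinite dimensions the boundary condition characterizes none of them. In finite dimension at least two it characterizes only types that offer uncountably many side conditions, and we determine the least number.
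\end{abstract}

\section{Introduction}

This paper examines how much stability of a global error bound can be read off from the boundary of the solution set. Let $f$ be a proper lower semicontinuous convex function on a Banach space $\X$, and let $S_f:=\{x: f(x)\le0\}$. The \emph{global error bound modulus} $\Er(f)$ is the supremum of the constants $c\ge0$ for which
\[
c\,\dist(x,S_f)\le[f(x)]_+\quad\forall x\in\X .
\]
We write $\F(\X)$ for the class of such functions with $\emptyset\ne\bdry(S_f)\subseteq f^{-1}(0)$. Our subject is the \emph{boundary condition}
\begin{equation}\label{BC}
\tau(f):=\inf\Big\{\Big|\inf_{\|h\|=1}d^+f(x,h)\Big| : x\in\bdry(S_f)\Big\}>0,
\end{equation}
where $d^+f(x,h)$ is the directional derivative.

Error bounds go back to Hoffman's theorem on linear inequalities \cite{Hof}. For convex inequalities with unbounded solution sets, the behavior at infinity becomes decisive; see Auslender and Crouzeix \cite{AuC} and Klatte and Li \cite{KL}. The effect of data perturbations was analyzed for linear systems by Luo and Tseng \cite{LT} and by Az\'e and Corvellec \cite{AC02}, and for convex systems by Deng \cite{Deng}. In 2010, Ngai, Kruger and Th\'era \cite{NKT,KNT} obtained subdifferential criteria for stability, which in the global case involve an asymptotic qualification condition. In 2018, Kruger, L\'opez and Th\'era \cite{KLT} estimated the radius of global error bounds for families of perturbations defined through the subgradients of $f$.

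Wei, Th\'era and Yao \cite{WTY22,WTY23,WTY} developed a primal theory. They ask for constants $c,\varepsilon>0$ such that $\Er(g)\ge c$ for all convex $g$ that satisfy $\Lip(f-g)<\varepsilon$ and a side condition, which is either
\[
\text{(S1)}\ \ S_f\subseteq S_g\qquad\text{or}\qquad\text{(S2)}\ \ \bdry(S_f)\cap g^{-1}(0)\ne\emptyset .
\]
By \cite[Theorem 3.3]{WTY}, condition \eqref{BC} is sufficient for stability under (S1) and necessary for stability under (S2). Neither implication can be reversed. They therefore asked whether \eqref{BC} characterizes any type of stability, first in Euclidean spaces \cite[after Example 9]{WTY22} and then in Banach spaces \cite[Remark 3.2]{WTY}. In \cite{WTY22} they conjectured that such a type, if there is one, lies between the two above. We know of no earlier answer.

It turns out that the answer depends on the dimension. Our contributions are as follows.
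\begin{itemize}
\item[-] In infinite dimensions, (S1) cannot be relaxed. Every infinite-dimensional Banach space carries a Lipschitz function $f\in\F(\X)$ with $\tau(f)\ge1$ such that \emph{every} convex Lipschitz $g$ violating (S1) has $\Er(g)\le\Lip(f-g)$ (Theorem \ref{T1}). The earlier example $e^x-1$ of \cite{WTY22,WTY} shows only that \emph{some} perturbations violating (S1) are harmful.
\item[-] In finite dimensions, (S1) can be relaxed to $C\subseteq S_g$ and $S_f\cap S_g\neq\emptyset$, for some closed convex $C\subseteq\inte(S_f)$. For $f\in\F(\X)$ the resulting stability is equivalent to \eqref{BC}, and its best constant is $\tau(f)$ (Theorem \ref{T2}). In any Banach space, under Slater's condition, we identify the boundary points that \eqref{BC} allows one to give up (Theorem \ref{T3}).
\item[-] We prove lower bounds for all types of stability of the above form whose side conditions restrict $g-f$ and bound the change of the solution set (Definition \ref{D2}). In infinite dimensions, \eqref{BC} characterizes none of them (Theorem \ref{T4}). If $2\le\dim\X<\infty$, the least number of side conditions in a characterization is the dominating number $\mathfrak d$, which is uncountable (Theorem \ref{T5}). In particular, no side condition governed by a tolerance $\delta\to0^+$ will do.
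\end{itemize}
The question in \cite{WTY22,WTY} does not define ``type of stability'', so the negative answers are relative to Definition \ref{D2}. Remark \ref{R2} discusses its scope. The first two items do not depend on it.

Section 2 collects the tools. Section 3 contains the main results, and Section 4 applies them to Hoffman's constants of semi-infinite linear systems.

\section{Preliminaries}

Throughout, $\X\neq\{0\}$ is a real Banach space with dual $\X^*$, and $\Gamma_0(\X)$ is the set of proper lower semicontinuous convex functions on $\X$. The closed convex hull of $A$ is denoted by $\cco A$. A \emph{perturbation} of $f\in\Gamma_0(\X)$ is a convex function $g=f+p$ with $p:\X\to\R$ Lipschitz. The function $p$ need not be convex. As in \cite{WTY}, we set $\Er(g)=0$ if $S_g=\emptyset$.

The \emph{slope} of $f\in\Gamma_0(\X)$ at a point $x$ of its domain is
\[
|\nabla f|(x):=\sup_{y\ne x}\frac{[f(x)-f(y)]_+}{\|x-y\|}=\Big[-\inf_{\|h\|=1}d^+f(x,h)\Big]_+ ,
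\]
and it is $+\infty$ elsewhere. The first expression shows that the sets $\{|\nabla f|\le\eta\}$ are closed, and that a perturbation changes the slope by at most $\Lip(p)$. It also shows that $|\nabla f|(x)\le\Lip(\ell)$ if an affine minorant $\ell$ of $f$ is \emph{active} at $x$, that is, if $\ell(x)=f(x)$. The second expression shows that the slope is a local quantity.

We use two known results. If $f\in\Gamma_0(\X)$ and $S_f\ne\emptyset$, then
\begin{equation}\label{slope}
\Er(f)=\inf_{f(x)>0}|\nabla f|(x)\ \ge\ \inf_{f(x)=0}\dist\big(0,\bdry(\partial f(x))\big).
\end{equation}
See \cite{AC04} or \cite[Theorem 3.1]{WTY} for the equality, and \cite[Theorem 3.1]{KLT} for the inequality. Secondly, by the Br{\o}ndsted--Rockafellar theorem \cite{BR}, if $x^*$ is an $\varepsilon$-subgradient of $f\in\Gamma_0(\X)$ at $x$, then there are $z\in\X$ and $z^*\in\partial f(z)$ with $\|z-x\|\le\sqrt\varepsilon$ and $\|z^*-x^*\|\le\sqrt\varepsilon$.

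\begin{lemma}\label{L1}
Let $g=f+p$ be a perturbation of $f\in\Gamma_0(\X)$, and let $\eta\ge0$.
\begin{itemize}
\item[\rm(i)] If $|\nabla f|\le\eta$ on a set $A$ and $\cco A\not\subseteq S_g$, then $\Er(g)\le\eta+\Lip(p)$.
\item[\rm(ii)] If $S_g\ne\emptyset$ and $|\nabla f|\ge\eta$ outside $S_g$, then $\Er(g)\ge\eta-\Lip(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) we may assume that $S_g\neq\emptyset$. Since $S_g$ is closed and convex, some point of $A$ lies outside it. Both assertions now follow from the equality in \eqref{slope}, applied to $g$.
\end{proof}

\begin{lemma}\label{L2}
Let $f\in\F(\X)$ and $S:=S_f$.
\begin{itemize}
\item[\rm(i)] If $\inf f<0$, then $\inte(S)=\{f<0\}$ and $\tau(f)=\inf_{\bdry(S)}|\nabla f|$.
\item[\rm(ii)] If $\inf f=0$, then $\tau(f)=\Er(f)$ when $S$ is a singleton, and $\tau(f)=0$ otherwise.
\item[\rm(iii)] One has $\Er(f)\ge\tau(f)$. Equivalently, $|\nabla f|\ge\tau(f)$ outside $S$.
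\end{itemize}
\end{lemma}

\begin{proof}
(i) A point with $f<0$ lies in $S\setminus\bdry(S)$. Conversely, an interior point of $S$ is a proper convex combination of such a point and a point of $S$, so $f$ is negative there. Boundary points are not minimizers, so the inner infimum in \eqref{BC} equals $-|\nabla f|(x)$.

(ii) All directional derivatives at points of $S$ are nonnegative, and those pointing to another point of $S$ vanish. If $S=\{\bar x\}$, then both $\tau(f)$ and $\Er(f)$ equal $\inf_{x\ne\bar x}f(x)/\|x-\bar x\|$.

(iii) If $\inf f=0$, use (ii). Otherwise use (i), \eqref{slope} and the fact that every subgradient at $x$ has norm at least $|\nabla f|(x)$.
\end{proof}

The next lemma is where finite dimension enters.

\begin{lemma}\label{L3}
Let $\dim\X<\infty$, and let $S$ be a closed convex set with lineality space $L$. If $A\subseteq\inte(S)$ is closed and $A+L=A$, then $\cco A\subseteq\inte(S)$.
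\end{lemma}

\begin{proof}
We may assume that $A\ne\emptyset$ and, after passing to $\X/L$, that $S$ contains no line. Then some $e^*\in\X^*$ is positive on all nonzero recession directions of $S$, so all sets $S\cap\{e^*\le r\}$ are compact.

Let $\bar x\in\bdry(S)$, and take $v^*\in\X^*$ with $\langle v^*,x-\bar x\rangle<0$ on $\inte(S)$. The set $K:=\{x\in A:\langle e^*,x-\bar x\rangle\le1\}$ is compact. Hence, for small $\lambda>0$,
\[
\langle v^*-\lambda e^*,x-\bar x\rangle\le-\lambda\quad\forall x\in K .
\]
The same inequality holds on $A\setminus K$ by the definition of $K$. Thus $\bar x\notin\cco A$.
\end{proof}

\section{Stability of Global Error Bounds under the Boundary Condition}

We begin with the main example. It shows that, in infinite dimensions, the inclusion $S_f\subseteq S_g$ can be the exact dividing line between harmless and harmful perturbations. Each interior point of $S_f$ will be the midpoint of two almost stationary points, a mechanism familiar from the theory of non-dentable sets (cf.\ \cite{Ph}).

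\begin{theorem}\label{T1}
Let $\X$ be infinite-dimensional. There is a $2$-Lipschitz function $f\in\F(\X)$, equal on each bounded set to a maximum of finitely many affine functions, such that $f(0)<0$, $\tau(f)\ge1$, and every perturbation $g=f+p$ satisfies
\begin{align}
\Er(g)&\ge1-\Lip(p) &&\text{if } S_f\subseteq S_g,\label{good}\\
\Er(g)&\le\Lip(p) &&\text{if } S_f\not\subseteq S_g.\label{bad}
\end{align}
For each $\varepsilon>0$, equality in \eqref{bad} is attained by a linear $p$ of norm $\varepsilon$.
\end{theorem}

\begin{proof}
Take unit vectors $h\in\X$ and $h^*\in\X^*$ with $\langle h^*,h\rangle=1$. The infinite-dimensional space $\ker h^*$ has a biorthogonal sequence $(e_k,e_k^*)_{k\ge1}$. Extend $e_k^*$ to $\X$ by $\langle e_k^*,h\rangle=0$, and rescale each pair so that $\|e_k^*\|\le1/k$. Then $a_k^*:=h^*+e_k^*$ satisfies
\[
\|a_k^*\|\le2,\qquad\langle a_k^*,h\rangle=1,\qquad\langle a_k^*,e_j\rangle=\delta_{jk}.
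\]
Define
\begin{equation}\label{ex}
u_k(x):=\langle a_k^*,x\rangle-k^2,\qquad f(x):=\sup_{k\ge1}\,\max\Big\{u_k(x),\ \frac{u_k(x)-1}{k+1}\Big\}.
\end{equation}
The affine pieces are $2$-Lipschitz and tend to $-\infty$ uniformly on bounded sets, so only finitely many of them matter on such a set. We have $f(0)=-1$, $f(h)=0$ and $S:=S_f=\{x:u_k(x)\le0\ \forall k\}$. In particular $f\in\F(\X)$.

The pieces $(u_k-1)/(k+1)$ are negative on $S$. At a boundary point $x$, therefore, only pieces $u_k$ are active, and $d^+f(x,-h)=-1$. Hence $\tau(f)\ge1$, and \eqref{good} follows from Lemmas \ref{L1}(ii) and \ref{L2}(iii).

We claim that
\begin{equation}\label{hull}
S=\cco\{y\in\inte(S):|\nabla f|(y)\le\eta\}\quad\forall\eta>0 .
\end{equation}
Let $x\in\inte(S)$, and let $k$ be so large that $f(x)<-1/k$ and $2/k\le\eta$. For $i\in\{k,k+1\}$ put $\lambda_i:=-1/i-u_i(x)>0$, and set
\begin{equation}\label{mid}
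y_\pm:=x\pm(\lambda_ke_k-\lambda_{k+1}e_{k+1}).
\end{equation}
Then $u_k(y_+)=-1/k$, so both pieces of index $k$ equal $-1/k$ at $y_+$. For $i\ne k$ we have $u_i(y_+)\le u_i(x)$, so both pieces of index $i$ are at most $f(x)<-1/k$ there. Thus $f(y_+)=-1/k$, and the piece $(u_k-1)/(k+1)$ is active at $y_+$. This gives $y_+\in\inte(S)$ and $|\nabla f|(y_+)\le2/(k+1)\le\eta$. The same argument with the index $k+1$ applies to $y_-$. Since $x=(y_++y_-)/2$ and $S$ is the closure of its interior, \eqref{hull} follows. Lemma \ref{L1}(i), with $\eta\to0^+$, now gives \eqref{bad}.

Finally, let $g:=f+\varepsilon h^*$. Then $g(0)<0<g(h)$, so $S_g\neq\emptyset$ and $S\not\subseteq S_g$. As $f$ decreases in the direction $-h$, we have $|\nabla g|\ge\varepsilon$ everywhere. Hence $\Er(g)=\varepsilon$.
\end{proof}

\begin{remark}\label{R1}
Taking $\lambda_i:=-u_i(x)$ in \eqref{mid} shows that every $x\in S$ is the midpoint of two boundary points. They lie on the hyperplanes $\{u_k=0\}$ and $\{u_{k+1}=0\}$, where $k$ is arbitrary.
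\end{remark}

No such example exists in finite dimensions. To show this, we weaken (S1).

\begin{definition}\label{D1}
A function $f\in\F(\X)$ is \emph{inner stable with constant} $c>0$ if there are $\varepsilon>0$ and a closed convex set $C\subseteq\inte(S_f)$, possibly empty, such that $\Er(g)\ge c$ for every perturbation $g=f+p$ with
\[
\Lip(p)<\varepsilon,\qquad C\subseteq S_g,\qquad S_f\cap S_g\ne\emptyset .
\]
We denote by $c(f)$ the supremum of these constants, with $c(f):=0$ if there is none.
\end{definition}

\begin{theorem}\label{T2}
Let $f\in\F(\X)$.
\begin{itemize}
\item[\rm(i)] One has $c(f)\le\tau(f)$. This remains true if only affine $p$ are admitted in Definition~\ref{D1}.
\item[\rm(ii)] If $\dim\X<\infty$, then $c(f)=\tau(f)$. In particular, $f$ is then inner stable if and only if \eqref{BC} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Put $S:=S_f$.

(i) Let $c,\varepsilon,C$ be as in Definition \ref{D1}. If $S$ is a singleton, then $p=0$ gives $c\le\Er(f)=\tau(f)$. Otherwise fix $\bar x\in\bdry(S)$. Let $C':=C$ if $C\neq\emptyset$, and let $C'$ consist of one point of $S\setminus\{\bar x\}$ if $C=\emptyset$. By separation there is an affine $\ell$ with $\Lip(\ell)=1$, $\ell\le0$ on $C'$ and $\ell(\bar x)>0$. For $0<\lambda<\varepsilon$, the perturbation $g:=f+\lambda\ell$ satisfies $C'\subseteq S_g$ and $g(\bar x)>0$. Hence
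\[
c\le\Er(g)\le|\nabla f|(\bar x)+\lambda .
\]
Letting $\lambda\to0^+$ and taking the infimum over $\bar x$, we get $c\le\tau(f)$.

(ii) Let $0<c<\eta<\tau(f)$ and $\varepsilon:=\eta-c$. If $\inf f=0$, then $S$ is a singleton and we take $C=\emptyset$. Every $g$ in Definition \ref{D1} then satisfies $S\subseteq S_g$, so $\Er(g)\ge c$ by Lemmas \ref{L1}(ii) and \ref{L2}(iii).

If $\inf f<0$, then the closed set $A:=\{|\nabla f|\le\eta\}$ lies in $\inte(S)$ by Lemma \ref{L2}. The function $f$ is invariant under translations by the lineality space $L$ of $S$ \cite[Theorem 8.7]{Roc}, so $A+L=A$. Lemma \ref{L3} gives $C:=\cco A\subseteq\inte(S)$. With this $C$, Lemma \ref{L1}(ii) yields $\Er(g)\ge c$ for every $g$ in Definition \ref{D1}.
\end{proof}

This answers the Euclidean question of \cite{WTY22}. In finite dimensions inner stability lies between the two known types, as conjectured there. The functions $[x]_+$ and $e^x-1$ on $\R$ distinguish it from stability under (S1) and (S2), respectively.

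We next locate the obstruction in the geometry of the solution set. Let $S$ be closed and convex, with $0\in\inte(S)$. A \emph{slice} of $S$ is a set $\{x\in S:\langle v^*,x\rangle>\alpha\}$, where $v^*\in\X^*$ is bounded above on $S$. Let $S^\circ:=\{x^*:\sup_Sx^*\le1\}$ and
\[
B_\eta:=\{x\in S:\langle x^*,x\rangle=1\text{ for some }x^*\in S^\circ\text{ with }\|x^*\|\le\eta\}.
\]
Thus $B_\eta$ consists of the contact points of those supporting hyperplanes whose distance from the origin is at least $1/\eta$. We call $\bar x\in\bdry(S)$ \emph{locked} if every slice containing $\bar x$ meets $B_\eta$ for every $\eta>0$. A bounded set has no locked points. In Theorem \ref{T1} all boundary points are locked, by Remark \ref{R1}.

The following theorem shows that information about $f$ near and outside the boundary allows one to give up a boundary point precisely when that point is not locked.

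\begin{theorem}\label{T3}
Let $f\in\F(\X)$ satisfy \eqref{BC} and $f(0)<0$, and let $S:=S_f$.
\begin{itemize}
\item[\rm(i)] If $\bar x\in\bdry(S)$ is not locked, then there are $\eta>0$ and a nonempty closed convex set $C\subseteq S\setminus\{\bar x\}$ such that $\Er(g)\ge\eta-\Lip(p)$ for every perturbation $g=f+p$ with $C\subseteq S_g$.
\item[\rm(ii)] There is $\tilde f\in\F(\X)$ with $S_{\tilde f}=S$, equal to $f$ on an open set containing $\X\setminus\inte(S)$, such that $\Er(g)\le\Lip(p)$ for every perturbation $g=\tilde f+p$ that is positive at some locked point. In particular, $\tau(\tilde f)=\tau(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m:=-f(0)$. The polar $S^\circ$ is weak$^*$ compact, and the gauge $\mu(x):=\max_{x^*\in S^\circ}\langle x^*,x\rangle$ of $S$ is Lipschitz.

(i) There are $v^*$, $\alpha$ and $r>0$ such that $M:=\sup_Sv^*<\infty$, $\alpha<\langle v^*,\bar x\rangle$ and $v^*\le\alpha$ on $B_r$. Fix $\alpha'$ with $\alpha<\alpha'<\langle v^*,\bar x\rangle$, and fix $0<\eta<\min\{\tau(f),mr/2\}$. Then $A:=\{|\nabla f|\le\eta\}\subseteq S$. We claim that, for some $\delta\in(0,m]$,
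\begin{equation}\label{claim}
x\in A\ \text{ and }\ f(x)>-\delta\quad\Longrightarrow\quad\langle v^*,x\rangle\le\alpha'.
\end{equation}

Otherwise there are $x_n\in A$ with $f(x_n)\to0$ and $\langle v^*,x_n\rangle>\alpha'$. Since $x_n$ minimizes $f+\eta\|\cdot-x_n\|$, there is $x_n^*\in\partial f(x_n)$ with $\|x_n^*\|\le\eta$. Put $\gamma_n:=\langle x_n^*,x_n\rangle-f(x_n)$. The subgradient inequality gives $\gamma_n\ge m$ and $x_n^*\le\gamma_n$ on $S$. Hence $y_n^*:=x_n^*/\gamma_n$ satisfies
\[
y_n^*\in S^\circ,\qquad\|y_n^*\|\le r/2,\qquad 1\ge\mu(x_n)\ge\langle y_n^*,x_n\rangle\to1 .
\]
So $y_n^*$ is an $\varepsilon_n$-subgradient of $\mu$ at $x_n$, with $\varepsilon_n\to0$. The Br{\o}ndsted--Rockafellar theorem provides $z_n$ and $z_n^*\in\partial\mu(z_n)$ with $\|z_n-x_n\|\to0$ and $\|z_n^*-y_n^*\|\to0$. Here $z_n^*\in S^\circ$ and $\langle z_n^*,z_n\rangle=\mu(z_n)\to1$. For large $n$ we therefore have $z_n/\mu(z_n)\in B_r$, and so $\langle v^*,z_n\rangle\le\alpha\mu(z_n)\to\alpha$. This contradicts $\langle v^*,x_n\rangle>\alpha'$ and proves \eqref{claim}.

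By \eqref{claim}, the closed convex set
\[
C:=\Big\{x\in S: f(x)+\frac{\delta}{M-\alpha'}\big(\langle v^*,x\rangle-\alpha'\big)\le0\Big\}
\]
contains $A$. It also contains $0$, but not $\bar x$. Lemma \ref{L1}(ii) gives the assertion.

(ii) Let $\theta:=m/2$ and define
\[
\psi(x):=\max_{x^*\in S^\circ}\big(\langle x^*,x\rangle-\|x^*\|-1\big),\qquad\tilde f:=\max\{f,\ \theta\psi,\ -\theta/2\}.
\]
The first maximum is attained by weak$^*$ compactness, and consequently $\psi<0$ on $S$. Moreover, $\psi$ is convex and Lipschitz, and $\psi\le\mu-1$. If $x\notin S$, then $f(x/\mu(x))=0$, and convexity gives $f(x)\ge m(\mu(x)-1)>\theta\psi(x)$. So the open set $\{f>\max\{\theta\psi,-\theta/2\}\}$ contains $\X\setminus\inte(S)$, and $S_{\tilde f}=S$.

On $\frac12S$ we have $f\le-\theta$ and $\psi\le-1/2$. Thus $\tilde f$ is minimal there, and its slope is zero. Next, let $0<\eta\le1/4$, $x\in B_\eta$ and $y:=(1-\eta)x$. Then $f(y)\le-2\theta\eta$ and $\psi(y)\ge-2\eta$, so $\tilde f(y)=\theta\psi(y)$. If $y^*$ attains the maximum defining $\psi(y)$, then
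\[
-2\eta\le\psi(y)\le(1-\eta)-\|y^*\|-1,
\]
and so $\|y^*\|\le\eta$. Hence $|\nabla\tilde f|\le\theta\eta$ on $(1-\eta)B_\eta$.

Now let $g=\tilde f+p$ be a perturbation with $\Er(g)>\Lip(p)$. By Lemma \ref{L1}(i), $S_g$ contains $\frac12S$, and it contains $(1-\eta)B_\eta$ for all small $\eta$. Suppose that a locked point $\bar x$ lies outside $S_g$. Choose $v^*$ and $\alpha$ with $\beta:=\sup_{S_g}v^*<\alpha<\langle v^*,\bar x\rangle$. Then $v^*\le2\beta$ on $S$, so $S\cap\{v^*>\alpha\}$ is a slice containing $\bar x$, and it meets every $B_\eta$. Hence $(1-\eta)\alpha\le\beta$ for all small $\eta$, which contradicts $\beta<\alpha$.
\end{proof}

We now ask whether some other side condition could do better. A side condition may prescribe the form and size of $p$, and it may bound the change of the solution set, which we record by the symmetric difference $S_f\triangle S_g$.

\begin{definition}\label{D2}
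A \emph{side condition} is a set $\T$ of pairs $(p,D)$, with $p:\X\to\R$ Lipschitz and $D\subseteq\X$, such that $(p,D)\in\T$ and $D'\subseteq D$ imply $(p,D')\in\T$. A perturbation $g=f+p$ \emph{obeys} $\T$ if $(p,S_f\triangle S_g)\in\T$.

A \emph{type of stability} $\Sigma$ assigns to each closed convex set $S$ an arbitrary family $\Sigma(S)$ of side conditions. Its \emph{size} is the supremum of the cardinalities of these families. A function $f\in\F(\X)$ is \emph{$\Sigma$-stable} if there are $\T\in\Sigma(S_f)$ and $c,\varepsilon>0$ such that $\Er(g)\ge c$ for every perturbation $g=f+p$ that obeys $\T$ and has $\Lip(p)<\varepsilon$. We say that \eqref{BC} \emph{characterizes} $\Sigma$ if the $\Sigma$-stable functions in $\F(\X)$ are exactly those with $\tau(f)>0$.
\end{definition}

Condition (S1) reads $D\cap S=\emptyset$, and (S2) says that $p$ vanishes somewhere on $\bdry(S)$. Both give types of size one, and they still do if $p$ is required to be convex or affine. A requirement such as ``$\sup|p|\le\delta$'' or ``$D$ lies within distance $\delta$ of $\bdry(S)$'', with a tolerance $\delta>0$ depending on $f$, gives a type of countable size, since the values $\delta=1/n$ suffice. Inner stability uses the side conditions ``$D\cap C=\emptyset$ and $S\not\subseteq D$''.

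\begin{lemma}\label{L4}
Let $f_0$ and $\varphi$ be continuous convex functions on $\X$ with the same solution set $S$. If $f_0+p$ is a perturbation of $f_0$ obeying $\T$, then $f_0+\varphi+p$ is a perturbation of $f_0+\varphi$ obeying $\T$.
\end{lemma}

\begin{proof}
Adding $\varphi$ preserves convexity. Since $\varphi\le0$ on $S$ and $\varphi>0$ outside $S$, we have $S_{f_0+\varphi}=S$ and $S\triangle S_{f_0+\varphi+p}\subseteq S\triangle S_{f_0+p}$.
\end{proof}

\begin{theorem}\label{T4}
If $\X$ is infinite-dimensional, then \eqref{BC} characterizes no type of stability in the sense of Definition \ref{D2}. More precisely, there are Lipschitz functions $f_0,f_1\in\F(\X)$ with $\tau(f_0)=0$ and $\tau(f_1)\ge1$ such that, for every $\Sigma$, the $\Sigma$-stability of $f_1$ implies that of $f_0$.
\end{theorem}

\begin{proof}
Let $f$ and $S$ be as in the proof of Theorem \ref{T1}. Put $f_0:=[f]_+$ and $f_1:=f_0+f$. Both functions have solution set $S$, and $\tau(f_0)=0$ by Lemma \ref{L2}(ii). Since $f_1=f$ on $S$, we have $d^+f_1(x,-h)=-1$ on $\bdry(S)$, so $\tau(f_1)\ge1$. For the same reason \eqref{hull} holds for $f_1$, and hence so does \eqref{bad}.

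Let $f_1$ be $\Sigma$-stable, with data $\T,c,\varepsilon$. We may assume that $\varepsilon\le\min\{c,1/2\}$. Consider a perturbation $g_0=f_0+p$ that obeys $\T$ and has $\Lip(p)<\varepsilon$. By Lemma \ref{L4}, $g_1:=f_1+p$ is a perturbation obeying $\T$, so $\Er(g_1)\ge c>\Lip(p)$. Then \eqref{bad} forces $S\subseteq S_{g_1}$.

On $\bdry(S)$ we thus have $g_0=g_1\le0$. By Remark \ref{R1} and the convexity of $g_0$, it follows that $S\subseteq S_{g_0}$. Outside $S$ we have $|\nabla f_0|=|\nabla f|\ge1$, so Lemma \ref{L1}(ii) gives $\Er(g_0)\ge1/2$. Thus $f_0$ is $\Sigma$-stable.
\end{proof}

In finite dimensions one might hope to replace the set $C$ in Theorem \ref{T2} by a numerical tolerance. The next theorem rules this out, except on the line. Recall that the \emph{dominating number} $\mathfrak d$ is the least cardinality of a family of sequences of positive integers such that every sequence of positive integers is eventually majorized by a member of the family. It satisfies $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ (see \cite{Bl}). By adding constants to the members, one obtains a family of the same cardinality for which ``eventually'' can be omitted.

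\begin{theorem}\label{T5}
If $2\le\dim\X<\infty$, then the least size of a type of stability (Definition \ref{D2}) characterized by \eqref{BC} is $\mathfrak d$. If $\dim\X=1$, then \eqref{BC} characterizes a type of countable size.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We restrict the choice of $C$ in Definition \ref{D1}. By Theorem \ref{T2}(i), the resulting stability still implies \eqref{BC}. For the converse it suffices to offer $C=\emptyset$, together with enough sets $C$ to contain each set $A$ from the proof of Theorem \ref{T2}(ii).

If $\dim\X=1$, then $\bdry(S)$ is finite, and the sets $\{x:\dist(x,\X\setminus S)\ge1/n\}$ are enough. In general, let $L$ be the lineality space of $S\neq\X$. For a sequence $a$ of positive integers put
\[
A_a:=\bigcup_{n\ge1}\big\{x: n-1\le\dist(x,L)\le n,\ \ \dist(x,\X\setminus S)\ge1/a(n)\big\}.
\]
This set is closed and $L$-invariant, so $\cco A_a\subseteq\inte(S)$ by Lemma \ref{L3}. Each layer $\{x\in A:n-1\le\dist(x,L)\le n\}$ is compact modulo $L$, so it has positive distance from $\X\setminus S$. Hence $A\subseteq A_a$ whenever $a$ majorizes a suitable sequence, and $\mathfrak d$ of the sets $\cco A_a$ are enough.

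\emph{Lower bound, Step 1: a family of functions with one solution set.} Choose a unit vector $e$ and nonzero linear functionals $s,t$ with $s(e)=0$ and $t(e)=1$. For $k\in\Z$ and $\alpha\in[0,1]^{\Z}$ put
\[
u_k:=2ks-k^2-t,\qquad\eta_k:=(|k|+2)^{-3/2},\qquad\varphi_\alpha:=\sup_{k\in\Z}\,\max\{u_k,\ \eta_ku_k-\alpha_k\}.
\]
We call $\eta_ku_k-\alpha_k$ the \emph{flat piece} of index $k$. Note that $\eta_k\le1/2$, and that $\Lip(\eta_ku_k)\to0$ as $|k|\to\infty$. On a set where $s$ and $t$ are bounded, the pieces tend uniformly to $-\infty$, so only finitely many matter. Hence $\varphi_\alpha$ is continuous and convex, and $\varphi_\alpha(e)<0$. Since $u_k=s^2-t-(s-k)^2$, its solution set is
\[
S=\{u_k\le0\ \ \forall k\}=\{t\ge s^2-\dist(s,\Z)^2\}.
\]

At a boundary point $v_k$ with $s(v_k)=k$ and $t(v_k)=k^2$, the flat piece of index $k$ is active for $\varphi_0$. So $|\nabla\varphi_0|(v_k)\to0$ and $\tau(\varphi_0)=0$. On the other hand, if all $\alpha_k$ are positive, then no flat piece of $\varphi_\alpha$ is active on $\bdry(S)$, so $d^+\varphi_\alpha(\cdot,e)=-1$ there. As $\varphi_0$ decreases along $e$, the function $f_\alpha:=\varphi_0+\varphi_\alpha$ then satisfies $\tau(f_\alpha)\ge1$.

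Suppose that \eqref{BC} characterizes $\Sigma$ and that $\Sigma(S)$ has fewer than $\mathfrak d$ members. We shall find $\alpha$ with positive entries such that $f_\alpha$ is not $\Sigma$-stable.

\emph{Step 2: harmful perturbations of $\varphi_0$.} Fix $\T\in\Sigma(S)$. Since $\varphi_0$ is not $\Sigma$-stable, there are perturbations $g_n=\varphi_0+p_n$ obeying $\T$ with $\Lip(p_n)<1/n$ and $\Er(g_n)<1/n$. There are points $w_n$ with $g_n(w_n)>0$ and $|\nabla\varphi_0|(w_n)<2/n$: use \eqref{slope} if $S_{g_n}\neq\emptyset$, and take a suitable $v_k$ otherwise.

Outside $S$ no flat piece of $\varphi_0$ is active, so the slope there is at least $1$. On $S\cap\{t\le R\}$ only finitely many pieces are active, and each decreases strictly along $e$, so the slope is bounded away from zero. Hence $w_n\in S$ for large $n$, and $t(w_n)\to\infty$.

Moving from $w_n$ in both senses along a direction that changes $s$ but not $t$, we reach two boundary points. The convex function $g_n$ is positive at one of them, say $y_n$. Thus $p_n(y_n)>0$ and $s(y_n)^2\ge t(w_n)\to\infty$. Let $k_n$ be an integer nearest to $s(y_n)$. Then $u_{k_n}(y_n)=0$, and
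\begin{equation}\label{far}
u_j(y_n)\le\tfrac14-(s(y_n)-j)^2\to-\infty\quad\text{for each fixed }j .
\end{equation}
Passing to a subsequence and relabelling, we may assume that $y_n$ is defined and $|k_n|\ge n$ for all $n$. Put $b_\T(n):=\lceil6/p_n(y_n)\rceil$.

\emph{Step 3: diagonalization.} There are fewer than $\mathfrak d$ sequences $b_\T$. So there is a sequence $a$ of positive integers such that, for each $\T$, we have $a(n)>b_\T(n)$ for infinitely many $n$. Enlarging $a$, we may take it nondecreasing. Set $\alpha_k:=1/a(|k|+1)$.

Fix $\T$, and let $n$ run through the corresponding infinite set. Then $\delta_n:=\alpha_{k_n}\le1/a(n)<p_n(y_n)/6$. At $z_n:=y_n+2\delta_ne$ we have
\[
u_j(z_n)\le-2\delta_n\quad\forall j,\qquad\eta_{k_n}u_{k_n}(z_n)-\alpha_{k_n}\ge-2\delta_n .
\]
Therefore both $\varphi_0(z_n)$ and $\varphi_\alpha(z_n)$ are at least $-2\delta_n\ge-2$, and both are attained by flat pieces. By \eqref{far}, the indices of these pieces tend to infinity in absolute value. The sum of the two pieces is an affine minorant of $f_\alpha$ that is active at $z_n$, so $|\nabla f_\alpha|(z_n)\to0$. Moreover,
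\[
(f_\alpha+p_n)(z_n)\ge-4\delta_n+p_n(y_n)-2\delta_n>0 .
\]
Lemma \ref{L1}(i) gives $\Er(f_\alpha+p_n)\to0$, while $f_\alpha+p_n$ is a perturbation obeying $\T$ by Lemma \ref{L4}. Since $\T$ was arbitrary, $f_\alpha$ is not $\Sigma$-stable. This contradicts $\tau(f_\alpha)\ge1$.
\end{proof}

\begin{remark}\label{R2}
(a) Some restriction on side conditions is unavoidable, since a side condition with full access to $f$ could simply test \eqref{BC}. Definition \ref{D2} lets the available side conditions depend on $f$ only through $S_f$. It does not cover the families of \cite{KLT}, which depend on the subgradients of $f$. Nor does it cover notions in which $c$ may depend on $g$.

(b) The convexity of $g$, which is part of the setting of \cite{WTY22,WTY}, is essential in Theorem \ref{T4}. If Definition \ref{D1} is changed by dropping the convexity of both $g$ and $C$, it becomes equivalent to \eqref{BC} in every Banach space.

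For sufficiency, take $C=A$ in the proof of Theorem \ref{T2}(ii), and use the fact that the modulus of a lower semicontinuous $g$ with $S_g\ne\emptyset$ is at least the infimum of its strong slope on $\{g>0\}$ \cite{AC04}. For necessity, replace $\ell$ in the proof of Theorem \ref{T2}(i) by $[r-\|\cdot-\bar x\|]_+$, where $r:=\dist(\bar x,C')$. If $\kappa:=|\nabla f|(\bar x)$ is finite, then $g(\bar x)=\lambda r$ and $g\ge\lambda r-(\kappa+\lambda)\|\cdot-\bar x\|$, so again $\Er(g)\le\kappa+\lambda$.
\end{remark}

\section{Application to Hoffman's Constants for Semi-infinite Linear Systems}

Let $T$ be a nonempty index set, and consider the system
\begin{equation}\label{sys}
\langle a^*(t),x\rangle\le b(t),\quad t\in T,
\end{equation}
where $a^*:T\to\X^*$ and $b:T\to\R$. Its Hoffman constant is $\sigma(a^*,b):=\Er(f)$, where $f:=\sup_{t\in T}(\langle a^*(t),\cdot\rangle-b(t))$. As in \cite[Section 4]{WTY}, we add the same $u^*\in\X^*$ to all rows and the same $\beta\in\R$ to all right-hand sides. This amounts to taking $p=\langle u^*,\cdot\rangle-\beta$.

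The following theorem shows that the obstruction of Theorem \ref{T1} does not occur for bounded data, and in particular not for continuous data on a compact index set. The proof passes to the homogeneous system, a standard device in this subject (cf.\ \cite{LT,Deng}).

\begin{theorem}\label{T6}
Let $a^*$ and $b$ be bounded, and let $\emptyset\ne S_f\ne\X$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\tau(f)>0$;
\item[\rm(ii)] $f$ is inner stable;
\item[\rm(iii)] there are $c,\varepsilon,\delta>0$ such that $\sigma(a^*+u^*,b+\beta)\ge c$ whenever $\|u^*\|<\varepsilon$ and the solution set of the perturbed system meets $S_f$ and contains $\{f\le-\delta\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $f$ is Lipschitz, so $f\in\F(\X)$. Each of (ii) and (iii) implies (i), by Theorem \ref{T2}(i).

Assume that $\tau:=\tau(f)>0$. It suffices to prove inner stability with $C=\{f\le-\delta\}$ for some $\delta>0$. If $\inf f=0$, then $S_f$ is a singleton, and the argument in Theorem \ref{T2}(ii) applies unchanged. Otherwise, after a translation, which keeps $b$ bounded, we have $f(0)=-2\delta<0$. Put
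\[
M:=\sup_T|b|>0,\qquad\rho:=\sup_{t\in T}\langle a^*(t),\cdot\rangle,\qquad K:=\{\rho\le0\}.
\]
Then $|f-\rho|\le M$, and $f\le-2\delta$ on $K$.

Let $\rho(x)>0$ and $\lambda:=2M/\rho(x)$. Since $f(\lambda x)\le3M$ and $\Er(f)\ge\tau$, there is $y\in S_f$ with $\|\lambda x-y\|\le6M/\tau$. As $\rho(y)\le M$, the point $x':=y/\lambda$ satisfies
\[
\|x-x'\|\le3\rho(x)/\tau\quad\text{and}\quad\rho(x')\le\rho(x)/2 .
\]
Iterating and using completeness, we get $\dist(x,K)\le6\rho(x)/\tau$.

In particular, $\dist(x,K)\le6M/\tau$ for all $x\in S_f$. If in addition $f(x)>-\delta$, then $|\nabla f|(x)\ge\delta\tau/(6M)$. Outside $S_f$ the slope is at least $\tau$. Lemma \ref{L1}(ii) now gives the required stability.
\end{proof}

We close with two examples showing that the hypotheses are needed.

\begin{example}
The boundedness of $b$ cannot be dropped in any infinite-dimensional space. The function \eqref{ex} comes from the countable system
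\[
\langle a_k^*,x\rangle\le k^2,\qquad\Big\langle\frac{a_k^*}{k+1},x\Big\rangle\le\frac{k^2+1}{k+1},\qquad k\ge1 .
\]
Its rows form a relatively norm-compact set, its active index sets are finite, and $\tau(f)\ge1$. Nevertheless, by \eqref{bad}, the perturbed Hoffman constant is at most $\|u^*\|$ as soon as one solution is lost.
\end{example}

\begin{example}
The requirement in (iii) that $\{f\le-\delta\}$ stay feasible cannot be replaced by (S2), even for two inequalities on $\R$. The system $x\le0$, $0\cdot x\le1$ has $f(x)=\max\{x,-1\}$ (cf.\ \cite[Example 3.2]{KLT}) and $\tau(f)=1$. For $0<\varepsilon<1$, the choice $u^*=-\varepsilon$, $\beta=0$ satisfies (S2). The perturbed solution set is $[-1/\varepsilon,0]$, and the slope to the left of it is $\varepsilon$. So the Hoffman constant is at most $\varepsilon$. In particular, the equivalence stated in \cite[Theorem 4.1]{WTY} needs a further hypothesis, such as the qualification condition of \cite[Theorem 3.4]{WTY}.
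\end{example}

\end{document}
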